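\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmin}{\Delta_{\min}}

\begin{document}

\title{Optimal Regret for Graph Structured Combinatorial Semi-Bandits with Nonlinear Rewards through Sample Recombination}
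\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent repeatedly selects at most $s$ of $N$ independent signals, which pass through an unknown nonlinear structural equation model and produce a payoff in an interval of length $L$. Bauschmann and Maghsudi bound the regret of two policies for this problem by $\mathcal O(N\ln^2T)$ and $\mathcal O(N\sqrt T\ln T)$. Their bounds require a small Taylor remainder and have coefficients that can be exponential in $s$. We give one anytime policy that needs no such condition. Its regret is at most $(1+o(1))\sum_iL^2\ln T/(2\Delta_i)$, where $\Delta_i$ is the smallest gap of an action containing arm $i$ and the sum runs over $\Delta_i>0$. The factor $1/2$ cannot be lowered. Up to an additive cost for learning the graph, the same policy has regret $\mathcal O(L\min\{T,(N\ln(eN/s))^{1/3}T^{2/3},\sqrt{NsT\ln(eN/s)}\})$, and we prove a lower bound that matches all three regimes up to an absolute constant. The guarantees cover arbitrary signal distributions, cyclic graphs with finite-dimensional function spaces, and acyclic graphs with infinite-dimensional analytic kernels.
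\end{abstract}

\section{Introduction}
In a stochastic \textit{Multi-Armed Bandit} (MAB), an agent learns which action is best only by trying actions, and its regret measures what these trials cost. In a \textit{combinatorial} MAB, each action, or super arm, is a set of base arms. There are exponentially many super arms, so a useful policy has to transfer information between them.

\textit{Semi-bandit} feedback supports this transfer by revealing the signal of each selected base arm. For linear payoffs, it suffices to estimate the means of the signals. This fails when the signals propagate through a nonlinear \textit{Structural Equation Model} (SEM). The expected payoff then depends on the entire signal distributions, through a function that is unknown and need not be monotone.

\textbf{Literature Overview.} Nourani-Koliji, Ghoorchian and Maghsudi \cite{NGM} introduced the linear problem. Bauschmann and Maghsudi \cite{BM} extended it to analytic edge functions from a reproducing kernel Hilbert space (RKHS), and theirs is the closest work to ours. They estimate moments of the signals and insert them into a Taylor polynomial of degree $q$. Their main result \cite[Thm.~IV.3]{BM} assumes a directed acyclic graph (DAG), densities bounded below, and a Taylor remainder below a quarter of the minimal gap $\dmin$. After an implicitly defined burn-in, it gives regret of order $\ln^2T$ for finite-dimensional spaces and $\sqrt T\ln T$ in general. The coefficient is at least
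\begin{equation}\label{eq:old}
256\,N\,w_{\max}^2\,s^{2\min\{q,s\}+3}\,\Delta_{\max}/\dmin^2 ,
\end{equation}
where $w_{\max}$ bounds derivatives of the estimated payoff and $\Delta_{\max}$ is the largest gap. A corollary in their appendix states order $\ln T$ after exact identification of a finite-dimensional model, again with a coefficient of at least (\ref{eq:old}).

More is known when the payoff function is given to the agent. For monotone payoffs, Chen et al.\ \cite{Chen} obtain $\mathcal O(L^2sN\ln T/\dmin)$ and $\mathcal O(L\sqrt{sNT\ln T})$. Hu and Ghuge \cite{HG} and Zhuo and Nagarajan \cite{ZN} recently reached $\tilde{\mathcal O}(L\sqrt{NT})$ for strongly monotone problems. Harada, Kawase and Sumita \cite{HKS} drop monotonicity and obtain $\tilde{\mathcal O}(L\sqrt{NkT})$, where $k$ bounds either the support sizes or the number of intervals in the superlevel sets of certain value functions. In the present model, $k$ is not bounded in terms of $N$ and $s$. The lower bounds of Merlis and Mannor \cite{MM} concern smooth functions of the means. Causal bandits with nonlinear mechanisms are studied in \cite{Yan} for a known DAG, with regret bounds exponential in its depth.

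\textbf{Contribution.} We replace the Taylor expansion by a direct estimate. Stored signals are recombined into synthetic plays of each super arm, and these are evaluated optimistically over all SEMs that fit the data. This has three consequences.
\begin{enumerate}
\item Both rates of \cite[Thm.~IV.3]{BM} improve to $\ln T$, without the remainder and density conditions. The leading coefficient is at most $NL^2/(2\dmin)$ for every admissible function space, and it is sharp. It saves a factor $s$ over \cite{Chen} even for known monotone payoffs.
\item We determine the minimax regret up to an absolute constant and an additive graph learning cost. In particular, the rate $\tilde{\mathcal O}(L\sqrt{NT})$ of monotone problems is unattainable here: at long horizons a further factor $\sqrt s$ is necessary.
\item For finite-dimensional models with a known topological order, logarithmic regret persists under model noise.
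\end{enumerate}
These results are statistical. Like the policies of \cite{BM}, ours maximizes over all super arms, and we make no claim of computational efficiency.

\textbf{Outline.} Section \ref{sec:prob} defines the model, Section \ref{sec:alg} the policy, and Section \ref{sec:theory} states the guarantees. Section \ref{sec:con} lists open questions. The appendix contains a comparison table and all proofs.

\textbf{Notation.} Vectors and operators are bold, $[N]=\{1,\dots,N\}$, and $\odot$ is the entrywise product. We identify a binary vector with its support. The letters $C$ and $c_0$ denote positive absolute constants.

\section{Problem Statement}\label{sec:prob}
We use the model of \cite{BM}. In round $t$, a vector $\bb_t$ is drawn independently of the past from an unknown product distribution $\mathcal B_1\times\dots\times\mathcal B_N$ on $[0,1]^N$. Without seeing it, the agent selects a \textit{decision vector}
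\[
\x_t\in\cX=\{\x\in\{0,1\}^N:\|\x\|_0\le s\},\qquad 1\le s\le N .
\]
It then observes the \textit{exogenous vector} $\z_t=\x_t\odot\bb_t$ and the \textit{endogenous vector} $\y_t=\y(\z_t)$, which solves
\begin{equation}\label{eq:sem}
\y_t=\F(\y_t)+\z_t,\qquad \F(\y)[i]=\sum_{j\ne i}f_{ij}(\y[j]).
\end{equation}
The unknown operator $\F$ is continuous on a compact box $\cY\subset\mathbb R^N$ containing $\mathbf 0$. Its graph has an edge from $j$ to $i$ if $f_{ij}\not\equiv0$. We call the functions $\y\mapsto\F(\y)[i]$ its \textit{rows}.

The \textit{payoff} is $r(\z)=\mathbf 1^\top\y(\z)$, with mean $\mu(\x)=\E[r(\x\odot\bb)]$. Let $\x^*$ maximize $\mu$ and put $\Delta(\x)=\mu(\x^*)-\mu(\x)$. The \textit{expected regret} at the unknown horizon $T$ is $\cR(T)=\E\sum_{t\le T}\Delta(\x_t)$.

The agent knows a class $\cF$ of candidate operators, which we take to be Borel in the uniform norm. It also knows an interval $[r_0,r_0+L]$ containing all payoffs. The range of $\mathbf 1^\top\y$ on $\cY$ is always such an interval.

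In \cite{BM}, the candidates come from the following set $\cH_\theta$. For each $i$, let $\cH^{(i)}$ be an RKHS on $\cY$ with continuous kernel, whose members are sums of analytic univariate functions vanishing at $0$. An operator lies in $\cH_\theta$ if, for every $i$, its $i$th row has squared norm at most $\theta$ in $\cH^{(i)}$.

\section{Decision-Making Strategy}\label{sec:alg}
\subsection{Online Graph Learning}
Before round $t$, the operators that fit the data form the set
\[
\cF_t=\{\F'\in\cF:\ \y_\tau=\F'(\y_\tau)+\z_\tau\text{ for all }\tau<t\}.
\]
The \textit{optimistic payoff} of an input $\z$ is
\begin{equation}\label{eq:rbar}
\bar r_t(\z)=\min\Big\{r_0+L,\ \sup\{\mathbf 1^\top\y':\ \y'\in\cY,\ \F'\in\cF_t,\ \y'=\F'(\y')+\z\}\Big\}.
\end{equation}
If $\F\in\cF$, then $\bar r_t\ge r$. Suprema of this kind are universally measurable, which suffices for all expectations below.

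\subsection{Recombined UCB}
Let $\mathbf m_t=\sum_{\tau\le t}\x_\tau$ count the selections, and let $\bb^{(k)}[i]$ be the signal observed at the $k$th selection of arm $i$. Put $n_t(\x)=\min_{i\in\x}\mathbf m_{t-1}[i]$. The vectors $\x\odot\bb^{(k)}$ with $k\le n_t(\x)$ are available in round $t$, even if $\x$ has never been played. With $n=n_t(\x)$, we define the index
\begin{equation}\label{eq:index}
U_t(\x)=\frac1n\sum_{k=1}^n\bar r_t(\x\odot\bb^{(k)})+L\,c_t(n),\qquad
c_t(n)=\sqrt{\frac{\beta(t/(Nn))}{2n}},
\end{equation}
where $\beta(v)=\ln(1+v)+3\ln(1+\ln(1+v))$. For the empty super arm we set $n_t(\mathbf 0)=\infty$, $c_t(\infty)=0$ and $U_t(\mathbf 0)=\bar r_t(\mathbf 0)$.

Matching independent samples by their position goes back to Hoeffding's treatment of multi-sample U-statistics \cite{Hoe}. The bonus is a variant of MOSS and its refinements \cite{AB,DP,MG}.

\subsection{Sweeps}
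At short horizons it pays to sample $s$ arms at once, whatever the payoff. We partition $[N]$ into $\lceil N/s\rceil$ blocks of size at most $s$ and set
\[
\ell=\ln(2e|\cX|)=\Theta\big(s\ln(eN/s)\big),\qquad P=N\ell/s,\qquad h(t)=\ell\min\{(t/P)^{2/3},s^2\}.
\]
A block is played whenever one of its arms has fewer than $h(t)$ samples. Since $h$ is bounded, this happens only finitely often.

\subsection{The Algorithm}
Algorithm \ref{alg} combines the three parts. It uses neither the horizon nor the gaps.

\begin{algorithm}[ht]
\caption{ReUCB: Recombination Upper Confidence Bound}\label{alg}
\textbf{Input}: class $\cF$, payoff interval $[r_0,r_0+L]$.
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\IF{some arm $i$ has $\mathbf m_{t-1}[i]<h(t)$}
\STATE Play the block containing the first such $i$ (\textit{sweep round}).
\ELSE
\STATE Play the first maximizer $\x_t\in\cX$ of (\ref{eq:index}) (\textit{index round}).
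\ENDIF
\STATE Store $\z_t$ and $\y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
The bracket at the end of a theorem points to its proof.

\begin{assumption}\label{as:1}
We have $\F\in\cF$, and $\I-\F'$ is injective on $\cY$ for every $\F'\in\cF$. For every input $\x\odot\bb$ with $\x\in\cX$ and $\bb\in[0,1]^N$, the SEM (\ref{eq:sem}) has a solution in $\cY$ with payoff in $[r_0,r_0+L]$.
\end{assumption}

\begin{assumption}\label{as:2}
One of the following holds.
\begin{itemize}
\item[(a)] The rows of all operators in $\cF$ lie in one function space of dimension $D\ge1$. Cycles are allowed.
\item[(b)] In addition to (a), the true graph is a DAG, all candidate edge functions are analytic, and each $\mathcal B_i$ has a density.
\item[(c)] $\cF$ consists of acyclic operators from $\cH_\theta$. The spaces may be infinite-dimensional, and the topological order may be unknown.
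\end{itemize}
\end{assumption}

If all edge functions come from one $d$-dimensional space, then $D\le Nd$. The two settings of \cite[Thm.~IV.3]{BM} fall under (b) and (c). The cyclic setting of \cite[Prop.~IV.4]{BM}, whose proof uses finite-dimensional spaces, falls under (a).

For $\eps\in(0,1]$, define the \textit{graph learning cost}
\[
\Xi(\eps)=\begin{cases}
4D^2\ln(e/\eps)&\text{in case (a)},\\
D&\text{in case (b)},\\
C_aN^2\big(N+\ln(e/\eps)\big)^2\ln(e/\eps)&\text{in case (c)}.
\end{cases}
\]
Here $C_a$ depends only on a number $a$ that bounds the size, slope and polynomial approximation rate of single edge functions (Lemma \ref{lem:analytic}). Let $\dmin$ be the smallest positive gap, which exists unless the regret is zero. Let $\Delta_i=\min_{\x\ni i}\Delta(\x)$, and put
\[
\Phi(T)=\min\Big\{T,\ (N\ell/s)^{1/3}T^{2/3},\ \sqrt{N\ell T}\Big\}.
\]

\begin{theorem}\label{thm:main}
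Under Assumptions \ref{as:1} and \ref{as:2}, ReUCB satisfies the following bounds, the first and third for every $T\ge1$:
\begin{align}
\cR(T)&\le\frac{NL^2\big(4\beta(T)+144\,\ell\big)}{\dmin}+3LNs\ell+6L\,\Xi\Big(\frac{\dmin}{6L}\Big),\label{eq:gap}\\
\limsup_{T\to\infty}\frac{\cR(T)}{\ln T}&\le\sum_{i:\,\Delta_i>0}\frac{L^2}{2\Delta_i},\label{eq:asym}\\
\cR(T)&\le22\,L\,\Phi(T)+3L\,\Xi(T^{-1/2}).\label{eq:free}
\end{align}
\textup{[Appendix \ref{app:main}]}
\end{theorem}

Note that $\beta(T)=(1+o(1))\ln T$. The function space enters (\ref{eq:gap}) only through an additive term that does not depend on $T$. For fixed $a$ or $d$, the cost $\Xi$ is polynomial in $N$ whatever the depth of the graph. Arms that belong to an optimal super arm do not contribute to (\ref{eq:asym}).

The next theorem shows that (\ref{eq:asym}) and (\ref{eq:free}) are tight within the model of \cite{BM}. Call an instance \textit{polynomial} if its graph is a DAG, its edge functions are polynomials vanishing at $0$, its payoffs lie in $[0,L]$, and its signals have densities bounded away from $0$ and $\infty$.

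\begin{theorem}\label{thm:lower}
Let $N\ge4$, $2\le s\le N$ and $L\ge2$. The following hold even for policies that know $\F$.
\begin{itemize}
\item[(i)] For every $T\ge1$ there is an $\F$ such that every policy has $\cR(T)\ge c_0L\,\Phi(T)$ on some polynomial instance with this $\F$.
\item[(ii)] For every $\kappa\in(0,1)$ there is a polynomial instance, with $N-2$ positive $\Delta_i$, on which
\[
\liminf_{T\to\infty}\frac{\cR(T)}{\ln T}\ge(1-\kappa)\sum_{i:\,\Delta_i>0}\frac{(L-1)^2}{2\Delta_i}
\]
for every consistent policy. Consistent means that the regret is $o(T^p)$ for all $p>0$ on all polynomial instances with the same $\F$.
\end{itemize}
\textup{[Appendix \ref{app:lower}]}
\end{theorem}

These instances satisfy (b) with $\cF=\{\F\}$ and $D=2$. Hence the worst-case regret in case (b) is $\Theta(L\Phi(T))$ whenever $2\le D=\mathcal O(\Phi(T))$. The regimes change at $T=N\ell/s$ and $T=s^2N\ell$. Letting $L$ grow in (ii) shows that no smaller absolute constant can replace $1/2$ in (\ref{eq:asym}). We do not claim that (\ref{eq:asym}) is optimal on every instance.

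Noise that perturbs the selected signals before they are observed and enter the SEM can be absorbed into the $\mathcal B_i$. Unobserved model noise requires a modification of (\ref{eq:rbar}).

\begin{theorem}\label{thm:noise}
Let $\y_t=\F(\y_t)+\z_t+\ee_t$. The $\ee_t$ are i.i.d.\ with unknown law, are independent of the signals, and have independent centered entries in $[-\sigma,\sigma]$. Let Assumption \ref{as:1} hold for all noisy inputs, and let $\mu$ also average over the noise. Fix a continuous $\bphi:\cY\to\mathbb R^D$ with $\|\bphi\|_2\le1$, and suppose that every $\F'\in\cF$ satisfies the following.
\begin{itemize}
\item Its $i$th row is $\langle\mathbf w_i',\bphi(\y)\rangle$ with $\|\mathbf w_i'\|_2\le W$, and depends only on the $\y[j]$ with $j>i$.
\item For all $\y,\y'\in\cY$, $|\mathbf 1^\top(\y-\y')|\le\Lambda\|(\I-\F')(\y)-(\I-\F')(\y')\|_\infty$.
\end{itemize}
Then a variant of ReUCB that knows $\sigma$ satisfies
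\[
\limsup_{T\to\infty}\frac{\cR(T)}{\ln T}\le\frac{C}{\dmin}\Big[NL^2+\sigma^2\Lambda^2D^2\big(N+\ln(e+\Lambda W/\dmin)\big)\Big].
\]
\textup{[Appendix \ref{app:noise}]}
\end{theorem}

In this setting, the result improves the order $\ln^2T$ of \cite[Thm.~IV.6]{BM}, although our coefficient is no longer linear in $N$.

\section{Conclusion}\label{sec:con}
Recombining samples removes the need to approximate the payoff function. For the noiseless nonlinear SEM semi-bandit, it gives the sharp worst-case coefficient of $\ln T$ and, up to an additive term, the minimax rate. We have not determined the best additive term or the best coefficient under model noise. Our analysis also leaves open infinite-dimensional spaces combined with cycles or noise, and noise with an unknown topological order. Finally, it would be useful to know which payoff classes allow the index to be maximized efficiently.

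\appendix

\subsection{COMPARISON}
Table \ref{tab} lists the leading terms. The works \cite{HG,ZN,HKS} also treat policies that adapt within a round, and the monotone rate is smaller than ours for large $s$. Theorem \ref{thm:lower} shows that this rate does not extend to the present model.

\begin{table}[ht]
\caption{Leading Terms of Regret Bounds}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Work&Regret&Setting\\\hline\hline
\cite{BM}&at least (\ref{eq:old}) times $\ln^2T$ or $\sqrt T\ln T$&Unknown SEM, small remainder, densities\\\hline
\cite{Chen}&$\mathcal O(L^2sN\ln T/\dmin)$, $\mathcal O(L\sqrt{sNT\ln T})$&Known monotone payoff\\\hline
\cite{HG,ZN}&$\tilde{\mathcal O}(L\sqrt{NT})$&Known strongly monotone problem\\\hline
\cite{HKS}&$\tilde{\mathcal O}(L\sqrt{NkT})$&Known payoff, support or level-set bound $k$\\\hline
This paper&$\sum_{i:\Delta_i>0}L^2\ln T/(2\Delta_i)$, $\Theta(L\Phi(T))$&Unknown SEM, Assumptions \ref{as:1} and \ref{as:2}\\\hline
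\end{tabular}
\end{table}

\subsection{PROOF OF THEOREM \ref{thm:main}}\label{app:main}
\subsubsection{Notations}
We subtract $r_0$ from all payoffs and indices and divide by $L$, so that $0\le r\le\bar r_t\le1$. Gaps are rescaled accordingly.

Since the arms are independent, we may draw the i.i.d.\ vectors $\bb^{(1)},\bb^{(2)},\dots$ in advance and reveal $\bb^{(k)}[i]$ at the $k$th selection of arm $i$. This does not change the law of the interaction (cf.\ \cite[Sec.~4.6]{LS}). In particular, given the past, $\z_t$ is distributed as $\x_t\odot\bb$.

Write $n_t=n_t(\x_t)$. As in \cite{GKJ}, we \textit{charge} an index round with $\x_t\ne\mathbf 0$ to a least sampled arm of $\x_t$. The count of that arm then increases, so
\begin{equation}\label{eq:charge}
\text{for each }i\in[N]\text{ and }n\ge1\text{, at most one round with }n_t=n\text{ is charged to }i.
\end{equation}
Each block is swept at most $\lceil h(T)\rceil$ times. As $\ell\ge\ln(4e)>2.3$, the number of sweep rounds up to time $T$ is at most
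\begin{equation}\label{eq:sweep}
(2N/s)(h(T)+1)\le3Ns\ell .
\end{equation}
We also use that $c_t(n)$ increases in $t$, that $\sqrt n\,c_t(n)$ decreases in $n$, and that $\beta(v)\le4\ln(1+v)\le4\sqrt v$.

\subsubsection{Auxiliary Results}
\begin{lemma}\label{lem:analytic}
There is an $a\ge1$ such that every edge function of every operator in $\cH_\theta$ is bounded by $a$, is $a$-Lipschitz, and lies within uniform distance $ae^{-d/a}$ of the polynomials of degree less than $d$, for all $d\ge1$.
\end{lemma}
\begin{proof}
The edge functions of a row are its restrictions to the coordinate axes. Let $A_k$ consist of the members of $\cH^{(i)}$ whose edge functions satisfy all three bounds with $a=k$. This set is convex and symmetric. It is closed, because the kernel is bounded and norm convergence therefore implies uniform convergence.

By Bernstein's theorem, the best polynomial approximations of an analytic function on a compact interval converge geometrically. Hence the $A_k$, $k\in\mathbb N$, cover $\cH^{(i)}$. By Baire's theorem, some $A_k$ has an interior point, and so contains a ball around $0$. Finally, $\lambda A_k\subseteq A_{\lambda k}$ for $\lambda\ge1$. Scale the ball to radius $\sqrt\theta$ and take the maximum over $i$.
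\end{proof}

The function $\bar r_t$ depends on the very samples at which (\ref{eq:index}) evaluates it, so concentration inequalities do not apply to it directly. The next lemma bounds it by a deterministic function in all but a few rounds. Step 1 of the proof is an eluder-type count \cite{RV}. Step 2 adapts the control of disagreement regions in active learning \cite{HY}, using a barycentric spanner \cite{AK}.

\begin{lemma}\label{lem:major}
For each $\eps\in(0,1]$ there are deterministic functions $\rho_\x:[0,1]^N\to[0,1]$, $\x\in\cX$, with $\E[\rho_\x(\bb)]\le\mu(\x)+\eps$ and the following property. Call round $t$ \emph{settled} if $\bar r_t(\x_t\odot\bb)\le\rho_{\x_t}(\bb)$ for all $\bb$. The expected total number of unsettled rounds is at most $Q(\eps)$, for a function $Q$ with
\begin{equation}\label{eq:Q}
\eps Q(\eps)+\int_\eps^1Q(u)\,du\le\Xi(\eps).
\end{equation}
\end{lemma}
\begin{proof}
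Let $\cD$ be the set of rows of $\F'-\F$ for $\F'\in\cF$, and define $\cD_t$ likewise from $\cF_t$. Every $g\in\cD_t$ vanishes at $\y_1,\dots,\y_{t-1}$. If $\y'$ solves the SEM of $\F'$ with input $\z$, and $\y=\y(\z)$, then
\begin{equation}\label{eq:sim}
(\I-\F')(\y')-(\I-\F')(\y)=(\F'-\F)(\y).
\end{equation}

In cases (a) and (b), put $\delta=0$. By injectivity, $\y'=\y$ whenever the right side of (\ref{eq:sim}) vanishes.

In case (c), fix $d\ge1$ and put $D=Nd$, $B=2Na$, $w=Be^{-d/a}$ and $\delta=2D\sqrt{Bw}\ge w$. By Lemma \ref{lem:analytic}, each $g\in\cD$ is bounded by $B$ and lies within $w$ of a sum $p_g$ of univariate polynomials of degree less than $d$. These sums form a space of dimension at most $D$. Substitution along a topological order of $\F'$ in (\ref{eq:sim}) gives
\begin{equation}\label{eq:stab}
\|\y'-\y\|_1\le(1+a)^N\|(\F'-\F)(\y)\|_\infty .
\end{equation}
Selecting only a node without outgoing edges produces every unscaled payoff in $[0,1]$. Thus $L\ge1$, and (\ref{eq:stab}) also bounds the difference of the scaled payoffs. Since $5D\delta=20aN^3d^2e^{-d/(2a)}$, we can choose $d\le C_a'(N+\ln(e/\eps))$, with $C_a'$ depending only on $a$, such that
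\begin{equation}\label{eq:d}
5D\delta(1+a)^N\le\eps/2 .
\end{equation}

\textit{Step 1: few rounds are informative.} Call round $t$ \textit{informative} if $|g(\y_t)|>\delta$ for some $g\in\cD_t$. Take informative rounds $t_1<\dots<t_m$ with witnesses $g_1,\dots,g_m$. The matrix $\mathbf A=(g_j(\y_{t_k}))_{j,k}$ is triangular, so $|\det\mathbf A|>\delta^m$.

In cases (a) and (b), $\mathbf A$ has rank at most $D$, and so $m\le D$. In case (c), suppose that $m=2D$. The matrix is entrywise within $w$ of one of rank at most $D$. Its $D$ largest singular values are therefore at most $mB$, and the others are at most $mw$. This gives $|\det\mathbf A|\le(m^2Bw)^D=\delta^m$, a contradiction. In every case, fewer than $2D$ rounds are informative.

\textit{Step 2: cases (a) and (c).} Put $\eta=\eps/(2D)$ and define the deterministic set
\[
\cD_\x=\big\{g\in\cD:\ \PP\big(|g(\y(\x\odot\bb))|>\delta\big)\le\eta\big\}.
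\]
We claim that there are $g_1,\dots,g_k\in\cD_\x$, $k\le D$, such that every $g\in\cD_\x$ satisfies $|g|\le5D\delta$ on
\[
\cY_\x=\{\y\in\cY:\ |g_j(\y)|\le\delta\text{ for all }j\le k\}.
\]
In case (a), take a basis of the span of $\cD_\x$. In case (c), choose the $g_j$ so that the $p_{g_j}$ form a basis of the span of the bounded set $\{p_g:g\in\cD_\x\}$, with absolute determinant at least half the supremum over such choices. By Cramer's rule, every such $p_g$ has coefficients in $[-2,2]$ in this basis. Hence $|g|\le w+2D(\delta+w)\le5D\delta$ on $\cY_\x$, which proves the claim.

Set $\rho_\x(\bb)=\min\{1,r(\x\odot\bb)+\eps/2\}$ if $\y(\x\odot\bb)\in\cY_\x$, and $\rho_\x(\bb)=1$ otherwise. The second alternative has probability at most $D\eta=\eps/2$. Thus $\E\rho_\x\le\mu(\x)+\eps$.

If $\cD_t\subseteq\cD_{\x_t}$, then round $t$ is settled. This follows from injectivity in case (a), and from (\ref{eq:stab}) and (\ref{eq:d}) in case (c). Otherwise, given the past, the round is informative with probability greater than $\eta$. By Step 1, the expected number of such rounds is at most $2D/\eta=4D^2/\eps$.

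We take $Q(\eps)=4D^2/\eps$ in case (a). In case (c), we take $Q(\eps)=C_aN^2(N+\ln(e/\eps))^2/\eps$ with $C_a=4C_a'^2$. Both satisfy (\ref{eq:Q}).

\textit{Step 3: case (b).} Take $\rho_\x(\bb)=r(\x\odot\bb)$. By substitution along the DAG, $\bb\mapsto g(\y(\x\odot\bb))$ is analytic on $[0,1]^N$ for each $g\in\cD$. It is therefore either identically zero or nonzero almost everywhere. If it is identically zero for $\x=\x_t$ and all $g\in\cD_t$, round $t$ is settled. Otherwise the round is almost surely informative. Hence $Q=D$ works.
\end{proof}

\begin{lemma}\label{lem:conc}
Fix $\eps\in(0,1]$ and the functions $\rho_\x$ of Lemma \ref{lem:major}.
\begin{itemize}
\item[(i)] Let $\nu$ be the largest $n$ for which some $\x\in\cX$ satisfies
\[
\frac1n\sum_{k\le n}\rho_\x(\bb^{(k)})>\mu(\x)+2\eps\quad\text{or}\quad\frac1n\sum_{k\le n}r(\x\odot\bb^{(k)})<\mu(\x)-\eps,
\]
with $\nu=0$ if there is none. Then $\E\nu\le\ell/(2\eps^2)$ and $\E[(\nu/\ell)^{3/2}]\le\eps^{-3}$.
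\item[(ii)] Call an index round \emph{pessimistic} if $U_t(\x^*)\le\mu(\x^*)-\eps$. The expected total number of pessimistic rounds is at most $\pi^2N/(3\eps^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $S_n$ be the partial sums of i.i.d.\ centered variables with values in an interval of length $1$. For $\gamma>0$, put $E_\gamma=\sup_{n\ge0}(4\gamma S_n-2\gamma^2n)$. By Hoeffding's lemma, $\exp(4\gamma S_n-2\gamma^2n)$ is a supermartingale. The maximal inequality and the definition of $E_\gamma$ give
\begin{equation}\label{eq:ville}
\PP(E_\gamma\ge u)\le e^{-u},\qquad S_n\ge n\gamma\ \Longrightarrow\ E_\gamma\ge2n\gamma^2 .
\end{equation}

(i) By (\ref{eq:ville}) with $\gamma=\eps$ and a union bound, $\PP(\nu\ge u)\le2|\cX|e^{-2u\eps^2}$ for $u>0$. So $2\eps^2\nu$ is stochastically dominated by $\ell-1$ plus a standard exponential variable. Its first two moments are therefore at most $\ell$ and $\ell^2+1\le4\ell^2$. The first claim follows directly and the second by Jensen's inequality.

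(ii) If $\x^*=\mathbf 0$, no round is pessimistic. Otherwise let $S_n=\sum_{k\le n}(\mu(\x^*)-r(\x^*\odot\bb^{(k)}))$. Since $\bar r_t\ge r$, a pessimistic round has $S_n/n\ge c_t(n)+\eps$ for $n=n_t(\x^*)$. Let $j\ge1$ be the integer with $c_t(n)<j\eps\le c_t(n)+\eps$. Then (\ref{eq:ville}) gives $E_{j\eps}\ge2nj^2\eps^2\ge\beta(t/(Nn))$, and hence
\[
t\le Nn\,\beta^{-1}(E_{j\eps})\le\frac{N}{2j^2\eps^2}\,E_{j\eps}\,\beta^{-1}(E_{j\eps}).
\]
The number of pessimistic rounds is thus at most the sum of the right side over $j\ge1$. Substituting $u=v+3\ln(1+v)\le4v$, for which $\beta^{-1}(u)e^{-u}\le(1+v)^{-3}$, we get
\[
\E[E_{j\eps}\beta^{-1}(E_{j\eps})]\le\int_0^\infty u\beta^{-1}(u)e^{-u}du\le\int_0^\infty4v\Big(\frac1{(1+v)^3}+\frac3{(1+v)^4}\Big)dv=4 .
\]
Summing over $j$ proves the claim.
\end{proof}

\subsubsection{Proof}
For $\eps\in(0,1]$, call an index round \textit{regular} if it is settled, is not pessimistic, and has $n_t>\nu$. In a regular round,
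\begin{equation}\label{eq:reg}
\mu(\x^*)-\eps<U_t(\x^*)\le U_t(\x_t)\le\mu(\x_t)+2\eps+c_t(n_t).
\end{equation}
By (\ref{eq:charge}) and Lemmas \ref{lem:major} and \ref{lem:conc}, the expected total number of irregular index rounds is at most
\begin{equation}\label{eq:irr}
Q(\eps)+\frac{\pi^2N}{3\eps^2}+\frac{N\ell}{2\eps^2}\le Q(\eps)+\frac{2N\ell}{\eps^2}.
\end{equation}
For an index round $t\le T$, let $u_t=\max\{0,\Delta(\x_t)-c_T(n_t)\}$. By (\ref{eq:reg}), a round with $u_t\ge3\eps$ is irregular at level $\eps$.

We convert counts into regret as follows. Let $p>1$, and suppose that variables $v_t\in[0,1]$ satisfy $\E|\{t:v_t\ge3\eps\}|\le A\eps^{-p}+Q(\eps)$ for all $\eps\in[\eps_0,1]$. Integrating over the levels and using (\ref{eq:Q}) gives
\begin{equation}\label{eq:layer}
\E\sum_{t:\,v_t\ge3\eps_0}v_t\le\frac{3p}{p-1}A\eps_0^{1-p}+3\,\Xi(\eps_0).
\end{equation}
By (\ref{eq:irr}), this applies to $v_t=u_t$ with $p=2$ and $A=2N\ell$.

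\textit{Proof of (\ref{eq:gap}).} First consider index rounds with $0<\Delta(\x_t)<2c_T(n_t)$. They satisfy $\Delta(\x_t)<\sqrt{2\beta(T)/n_t}$. By (\ref{eq:charge}), their total cost is at most
\[
N\sum_{1\le n\le2\beta(T)/\dmin^2}\sqrt{2\beta(T)/n}\le4N\beta(T)/\dmin .
\]
Every other suboptimal index round has $\dmin\le\Delta(\x_t)\le2u_t$. By (\ref{eq:layer}) with $\eps_0=\dmin/6$, these rounds cost at most $144N\ell/\dmin+6\,\Xi(\dmin/6)$ in expectation. Adding (\ref{eq:sweep}) and undoing the scaling proves (\ref{eq:gap}).

\textit{Proof of (\ref{eq:asym}).} Fix $0<\eps<\dmin/3$. The expected cost of sweep rounds and irregular rounds is bounded uniformly in $T$. Let $R_T'$ be the sum of the gaps over the regular rounds up to $T$. By (\ref{eq:reg}), a suboptimal regular round has
\begin{equation}\label{eq:nt}
n_t<\frac{\beta(T)}{2(\Delta(\x_t)-3\eps)^2}.
\end{equation}
In particular $\x_t\ne\mathbf 0$ in such a round. By (\ref{eq:charge}), $R_T'/\ln T$ is bounded by a deterministic constant for $T\ge2$.

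Every arm is selected infinitely often. Suppose instead that arm $i$ has a final count $m$, which is positive because of the sweeps. Eventually all rounds are index rounds and use only arms whose counts diverge, so that $n_t\ge4m$. Then $U_t(\x_t)\le1+c_t(m)/2$, whereas $U_t(\{i\})\ge c_t(m)\to\infty$. This contradicts the choice of $\x_t$.

Almost surely, therefore, all counts exceed $\nu$ after finitely many rounds. Consider a later regular round charged to $i$, and let $\x^{(i)}\ni i$ have gap $\Delta_i$. Then $\nu<n_t(\x^{(i)})\le n_t$, and so
\[
U_t(\x_t)\ge U_t(\x^{(i)})\ge\mu(\x^{(i)})-\eps+c_t(n_t).
\]
Together with (\ref{eq:reg}), this gives $\Delta_i\le\Delta(\x_t)\le\Delta_i+3\eps$. If $\Delta_i=0$, the round is optimal. For the other arms, (\ref{eq:charge}) and (\ref{eq:nt}) bound the number of charged rounds, so almost surely
\[
\limsup_{T\to\infty}\frac{R'_T}{\ln T}\le\sum_{i:\,\Delta_i>0}\frac{\Delta_i+3\eps}{2(\Delta_i-3\eps)^2}.
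\]
The reverse Fatou lemma transfers this bound to $\E R_T'$. Letting $\eps\to0$ and undoing the scaling proves (\ref{eq:asym}).

\textit{Proof of (\ref{eq:free}).} If $T\le P$, then $\Phi(T)=T$ and the bound is trivial.

Let $T>s^3P=s^2N\ell$, so that $\Phi(T)=\sqrt{N\ell T}$. The sweeps cost at most $3Ns\ell\le3\Phi(T)$. We have $c_T(n)\le\sqrt2\,(T/N)^{1/4}n^{-3/4}$. By (\ref{eq:charge}), the $k$th smallest $n_t$ among the index rounds is at least $k/N$. Summing over these rounds,
\[
\sum_tc_T(n_t)\le4\sqrt{2NT}\le4\Phi(T).
\]
With $\eps_0=\sqrt{N\ell/T}$, (\ref{eq:layer}) gives
\[
\E\sum_tu_t\le3\eps_0T+12N\ell/\eps_0+3\,\Xi(\eps_0)=15\Phi(T)+3\,\Xi(\eps_0).
\]
The total is at most $22\Phi(T)+3\,\Xi(\eps_0)$.

Finally let $P<T\le s^3P$, so that $\Phi(T)=P^{1/3}T^{2/3}$ and $h(t)=\ell(t/P)^{2/3}$ for $t\le T$. Since $h(T)\ge2$, the sweeps cost at most $3Nh(T)/s=3\Phi(T)$. In an index round, $n_t(\x)\ge h(t)$ for all $\x$, and $t/(Nh(t))=(t/(s^3P))^{1/3}\le1$. Hence $c_t(n_t)\le\sqrt{2/h(t)}\le(P/t)^{1/3}$.

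If $t>P(\nu/\ell)^{3/2}$, all counts in an index round exceed $\nu$, so the round is not pessimistic. If it is also settled and $t>P\eps^{-3}$, then (\ref{eq:reg}) gives $\Delta(\x_t)<3\eps$. By Lemma \ref{lem:conc}(i), we may apply (\ref{eq:layer}) to the gaps of the index rounds with $p=3$ and $A=2P$. For $\eps_0=(P/T)^{1/3}$, these rounds cost at most
\[
3\eps_0T+9P\eps_0^{-2}+3\,\Xi(\eps_0)=12\Phi(T)+3\,\Xi(\eps_0).
\]
In both regimes $T^{-1/2}\le\eps_0\le1$, and $\Xi$ is nonincreasing. This proves (\ref{eq:free}). \hfill$\blacksquare$

\subsection{REMAINING PROOFS}
\subsubsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first show that polynomial instances can simulate any \textit{finite game} of the following kind. Arm $1$ is idle, and arms $2,\dots,N$ emit independent symbols from $[K]$. A super arm $\x\in\cX$ reveals the selected symbols, and the others are replaced by $0$. The payoff is a known function $\chi:\{0,\dots,K\}^{N-1}\to[0,1]$ of this vector, with $\chi(\mathbf 0)=0$. Let $\mu^\circ(\x)$ be its mean.

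\begin{lemma}\label{lem:embed}
For every $\chi$ and $\xi>0$ there are an operator $\F$ and a fixed randomized map from symbols to signals with the following property. Every choice of symbol distributions yields a polynomial instance with $|\mu(\x)/(L-1)-\mu^\circ(\x)|\le\xi$ for all $\x\in\cX$.
\end{lemma}
\begin{proof}
Let $\y[j]=\z[j]$ for $j\ge3$, and
\[
\y[2]=\z[2]+\sum_{j\ge3}(K+1)^{j-2}\y[j],\qquad
\y[1]=\z[1]+f(\y[2])-\sum_{j\ge2}\y[j].
\]
The graph is a DAG, and $r(\z)=\z[1]+f\big(\sum_{j\ge2}(K+1)^{j-2}\z[j]\big)$. The argument of $f$ is injective on the grid $\{0,1/K,\dots,1\}^{N-1}$. Interpolate the corresponding values of $(L-1)\chi$ piecewise linearly on the range of $\y[2]$. Let $f$ be a Bernstein polynomial of this interpolant with uniform error at most $\xi/2$. Then $f(0)=0$ and $0\le f\le L-1$, so all payoffs lie in $[0,L]$.

Fix $\zeta\in(0,1/K)$. Given the symbol $\alpha$, draw the signal uniformly from $[0,1]$ with probability $\zeta$, and uniformly from $[\alpha/K-\zeta,\alpha/K]$ otherwise. For arm $1$, use $[0,\zeta]$ as the second interval. All densities are bounded away from $0$ and $\infty$. By uniform continuity of $r$, the claim holds once $\zeta$ is small enough.
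\end{proof}

Since $\y_t$ is a known function of $\z_t$, any policy for these instances is a randomized policy for the finite game.

\textit{Part (i).} The game below has the grouped experts structure of Chen, He and Zhang \cite{CHZ}. It differs in that the agent may observe up to $s$ groups at once by giving up the payoff, which produces the middle regime.

Split arms $2,\dots,N$ into $N_1=\lfloor N/2\rfloor\ge N/3$ \textit{selectors} and $N_2=N-1-N_1\ge N/4$ \textit{data arms}. Let $\mathcal M$ be the family of sets of at most $s-1$ selectors, and let $M=|\mathcal M|\ge3$. The set $[N]$ is covered by three sets of size $N_1$, and a super arm meets each of them in a union of two sets of size at most $s-1$. Hence $|\cX|\le M^6$ and $\ell\le8\ln M$. It follows that
\[
\lambda:=\ln(1+M/16)\ge(\ln M)/16\ge\ell/128 .
\]

Selectors always emit the symbol $1$. The symbol of a data arm encodes one bit for each $m\in\mathcal M$. A super arm is \textit{valid} if it contains exactly one data arm $i$. If $m$ is its set of selectors, it pays bit $m$ of arm $i$, and we say that it plays $(i,m)$. Invalid super arms pay $0$. Under $\PP_0$, all bits are independent and fair. Under $\PP_{i,m}$, bit $m$ of arm $i$ has mean $1/2+\eps$ instead.

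Fix a policy, and let $R$ be the supremum of its regret over all these laws and all $\eps\in(0,1/2]$. Under $\PP_0$, an invalid round costs $1/2$. So the data arms are selected at most $T+2sR$ times in total, in expectation. Put $n=8(T+2sR)/N_2$. By Markov's inequality, there is a data arm $i$ for which the event $A=\{\mathbf m_T[i]\le n\}$ has $\PP_0(A^c)\le1/8$. Choose $\eps=\min\{1/2,\sqrt{\lambda/(4n)}\}$.

Draw all symbols in advance. Let $Z_m$ be the likelihood ratio of $\PP_{i,m}$ to $\PP_0$ on the first $\lfloor n\rfloor$ symbols of arm $i$. Under $\PP_0$, the $Z_m$ are independent with mean $1$, and
\[
\E_0Z_m^2=(1+4\eps^2)^{\lfloor n\rfloor}\le1+M/16 .
\]
Their average $\bar Z$ therefore has variance at most $1/16$.

Let $V_m$ be the fraction of rounds that play $(i,m)$, so that $\sum_mV_m^2\le1$. Both $1_A$ and $1_AV_m$ depend on arm $i$ only through its first $\lfloor n\rfloor$ symbols. By the Cauchy--Schwarz inequality,
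\begin{align*}
\frac1M\sum_m\E_{i,m}V_m&\le\E_0[\bar Z1_{A^c}]+\frac1M\sum_m\E_0[Z_m1_AV_m]\\
&\le\frac18+\frac12\E_0|\bar Z-1|+\sqrt{\frac1M+\frac1{16}}\ \le\ \frac14+0.63 .
\end{align*}
Under $\PP_{i,m}$, every round that does not play $(i,m)$ costs at least $\eps$. Thus $R\ge\eps T/10$. Either $R\ge T/20$, or
\[
R^2(T+2sR)\ge\lambda N_2T^2/3200\ge N\ell T^2/C .
\]
In the latter case, $R^2\ge N\ell T/(2C)$ or $R^3\ge N\ell T^2/(4Cs)$. So $R\ge c_1\Phi(T)$ for an absolute constant $c_1>0$.

Apply Lemma \ref{lem:embed} with $\xi=c_1/(4T)$. Since $\Phi(T)\ge1$, the supremum of the regret over the resulting instances is at least $(L-1)(R-2\xi T)\ge c_1L\Phi(T)/4$. Any $c_0<c_1/4$ works.

\textit{Part (ii).} Let each of the arms $2,\dots,N$ emit one bit. A super arm containing exactly one of them pays that bit, and all others pay $0$. Arm $2$ has mean $1/2$, and arms $j\ge3$ have mean $1/2-\eps$, where $0<\eps\le1/(2s)$. Apply Lemma \ref{lem:embed} with $\xi=\eps^3$.

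Selecting arm $1$ adds $\z[1]$ to the payoff, so the optimal super arm is $\{1,2\}$. Thus $\Delta_1=\Delta_2=0$, and $|\Delta_j/(L-1)-\eps|\le2\eps^3$ for $j\ge3$. Since $s\eps\le1/2$, a super arm containing $k$ of the arms $j\ge3$ has gap at least $k(L-1)(\eps-2\eps^3)$. Hence
\begin{equation}\label{eq:lbsum}
\cR(T)\ge(L-1)(\eps-2\eps^3)\sum_{j\ge3}\E\,\mathbf m_T[j].
\end{equation}

Fix $j\ge3$, raise its mean to $1/2+\eps^2$, and write $\E'$ for the new expectation. Every optimal super arm now contains $j$. Let $\mathrm{kl}$ be the Bernoulli relative entropy. The chain rule and data processing give, as in \cite{GMS},
\[
\E\,\mathbf m_T[j]\cdot\mathrm{kl}\big(\tfrac12-\eps,\tfrac12+\eps^2\big)\ge\mathrm{kl}\big(\E\,\mathbf m_T[j]/T,\ \E'\mathbf m_T[j]/T\big).
\]
For a consistent policy, $\E\,\mathbf m_T[j]$ and $T-\E'\mathbf m_T[j]$ are $o(T^p)$ for all $p>0$. Since $\mathrm{kl}(u,v)\ge(1-u)\ln\frac1{1-v}-\ln2$, the right side is at least $(1-o(1))\ln T$. Moreover, $\mathrm{kl}(\frac12-\eps,\frac12+\eps^2)=2\eps^2(1+\mathcal O(\eps))$. Inserting this into (\ref{eq:lbsum}) and taking $\eps$ small proves the claim. \hfill$\blacksquare$

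\subsubsection{Proof of Theorem \ref{thm:noise}}\label{app:noise}
\textit{The variant.} We use least squares confidence sets, as in \cite{RV}. Put
\[
J_{t,i}(\F')=\sum_{\tau<t}\big((\y_\tau-\F'(\y_\tau)-\z_\tau)[i]\big)^2,\qquad
\gamma_t=4\sigma^2\ln\big(Nt^2(3t)^D\big)+2W(W+\sigma).
\]
Let $\cF_t$ consist of the $\F'\in\cF$ with $J_{t,i}(\F')\le\inf_\cF J_{t,i}+\gamma_t$ for all $i$. The $k$th summand of (\ref{eq:index}) becomes the supremum of $\mathbf 1^\top\y'$, clipped to $[r_0,r_0+L]$, over all $\F'\in\cF_t$ and $\y'\in\cY$ with
\[
(\I-\F')(\y')=\x\odot\bb^{(k)}+\big[(\I-\F')(\y_k)-\z_k\big].
\]
The bracket is the noise of round $k$ according to $\F'$. The empty super arm is treated like the others, with $n_t(\mathbf 0)=t-1$. Each value of $n_t$ then occurs in at most $N+1$ index rounds.

\textit{Confidence.} Let $g$ be the $i$th row of $\F'-\F$. By triangularity, $g(\y_\tau)$ is independent of $\ee_\tau[i]$ given the past. By Hoeffding's lemma,
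\[
\PP\Big(\sum_{\tau<t}\big(2\ee_\tau[i]g(\y_\tau)-\tfrac12g(\y_\tau)^2\big)>4\sigma^2u\Big)\le e^{-u}.
\]
Take a union bound over $i$ and over a $(W/t)$-net of the admissible $\mathbf w_i'$ with at most $(3t)^D$ points. Moving to the net changes the sum by at most $2W(W+\sigma)$. So with probability at least $1-t^{-2}$, for all $i$ and $\F'$,
\[
J_{t,i}(\F')-J_{t,i}(\F)\ge\tfrac12\sum_{\tau<t}g(\y_\tau)^2-\gamma_t .
\]
The rounds in which this fails have bounded expected number, and we discard them. In the others, $\F\in\cF_t$, and $\sum_{\tau<t}g(\y_\tau)^2\le4\gamma_t$ for all $\F'\in\cF_t$. For $t\le T$, the Cauchy--Schwarz inequality then gives $|g|\le\omega_t$, where
\[
\omega_t(\y)^2=8\gamma_T\,\bphi(\y)^\top\bSig_t^{-1}\bphi(\y),\qquad
\bSig_t=\frac{\gamma_T}{W^2}\I+\sum_{\tau<t}\bphi(\y_\tau)\bphi(\y_\tau)^\top .
\]

\textit{Overestimation.} Let $\tilde\y_k=\y(\x\odot\bb^{(k)}+\ee_k)$. For fixed $\x$, these vectors are i.i.d.\ with the law of the feedback under $\x$. Since $\F\in\cF_t$, the $k$th summand is at least $\mathbf 1^\top\tilde\y_k$. Every admissible pair $(\F',\y')$ satisfies
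\[
(\I-\F')(\y')-(\I-\F')(\tilde\y_k)=(\F'-\F)(\tilde\y_k)-(\F'-\F)(\y_k).
\]
So the summand exceeds $\mathbf 1^\top\tilde\y_k$ by at most $\Lambda(\omega_t(\y_k)+\omega_t(\tilde\y_k))$.

Let $\zeta_n$ be the maximum over $\x$ of the trace norm distance between $\frac1n\sum_{k\le n}\bphi(\tilde\y_k)\bphi(\tilde\y_k)^\top$ and its mean. Write $\E_t$ for the expectation given the past. For $\x=\x_t$ and $n=n_t<t$,
\begin{equation}\label{eq:three}
\frac1n\sum_{k\le n}\omega_t(\y_k)^2\le\frac{8\gamma_TD}{n},\qquad
\frac1n\sum_{k\le n}\omega_t(\tilde\y_k)^2\le8W^2\zeta_n+\E_t[\omega_t(\y_t)^2].
\end{equation}
Fix $\eps\in(0,1]$ and put $\delta=\eps L/(3\Lambda)$. If each of the three terms on the right sides of (\ref{eq:three}) is at most $\delta^2$, the average excess is at most $(1+\sqrt2)\Lambda\delta\le\eps L$.

The first term exceeds $\delta^2$ in at most $8(N+1)\gamma_TD/\delta^2$ rounds. The second does so in a bounded expected number of rounds, because $\sum_n\PP(8W^2\zeta_n>\delta^2)<\infty$ by Hoeffding's inequality.

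Let $\mathcal K$ be the set of rounds $t\le T$ in which the third term exceeds $\delta^2$. Membership in $\mathcal K$ is determined by the past. Since $\gamma_T\ge W^2$, the elliptical potential lemma \cite[Lemma~19.4]{LS}, applied to these rounds alone, gives
\[
\sum_{t\in\mathcal K}\bphi(\y_t)^\top\bSig_t^{-1}\bphi(\y_t)\le2D\ln\Big(1+\frac{W^2|\mathcal K|}{D\gamma_T}\Big).
\]
Put $v=W^2\E|\mathcal K|/(D\gamma_T)$ and $b=16W^2/\delta^2$. Taking expectations and using Jensen's inequality yields $v\le b\ln(1+v)$. Hence $v\le b^2$, and then $v\le2b\ln(1+b)$. That is, $\E|\mathcal K|\le32D\gamma_T\delta^{-2}\ln(1+b)$.

\textit{Regret.} Rescale the payoffs as in Appendix \ref{app:main}. The proof of Lemma \ref{lem:conc} applies to the i.i.d.\ pairs $(\bb^{(k)},\ee_k)$, with the true payoff plus $\eps$ in place of $\rho_\x$. Consequently, (\ref{eq:reg}) holds in all index rounds up to $T$, except for an expected number of at most
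\[
\mathcal O(1)+\frac{C\gamma_TD\Lambda^2}{\eps^2L^2}\Big(N+\ln\Big(e+\frac{\Lambda W}{\eps L}\Big)\Big).
\]
The term $\mathcal O(1)$ is uniform in $T$ and in $\eps\ge\dmin/(6L)$, where $\dmin$ is the unscaled gap. Use this count in place of (\ref{eq:irr}) in the proof of (\ref{eq:gap}), with $N+1$ in place of $N$ in the charging argument. Since $\gamma_T/\ln T\to4\sigma^2(D+2)$, the theorem follows. \hfill$\blacksquare$

\end{document}
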